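# Adaptive Task Assignment without Task Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester in a crowdsourcing market must decide which classification tasks to give each arriving worker and how to combine the noisy answers. Existing optimality guarantees assume that worker skills have a special structure, such as a few task types or low rank. We show that no such assumption is needed when workers have bounded capacity and no answer is certain. We give a single algorithm that, for every skill matrix and every budget, comes within $o(n)$ errors of the best high-confidence guarantee of any adaptive algorithm that knows the matrix but not the identities of the $n$ tasks and the workers. Its only extra cost is a pilot study whose size does not depend on the matrix. If each task receives at most $D$ labels, the number of gold standard tasks required is $\exp(\Theta(\sqrt D))$. Knowledge of the skills can therefore be dispensed with up to $D$ of order $\ln^2 n$, and not beyond.

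## 1. Introduction

Crowdsourcing markets let a requester buy labels from a stream of anonymous workers. The labels are unreliable, so each task is usually sent to several people. A requester who acts adaptively has further options. He can dismiss a worker who seems to be guessing, buy more labels for a disputed task, or give a worker tasks that resemble ones she has handled well.

The value of these options depends on the *skill matrix*, which records how likely each kind of worker is to answer each kind of task correctly. This matrix can be complicated. Whether a worker recognizes an insult may depend on her dialect, her age, and the forums she reads, and the requester is unlikely to know in advance which distinctions matter. Ho et al. (2013) observed that arbitrary skills cannot be inferred without trying every worker on every task, and concluded that some structure must be assumed. Later work has proposed a series of structures, each with its own algorithm.

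We ask what can be achieved with no structure. Individual skills then cannot be learned, but this leaves open whether a requester is any worse off for not knowing the matrix. We compare him with an *informed* requester who knows the whole matrix, the true label of every row, and the frequency of every row and column. The informed requester faces the same anonymous tasks and workers, and may use any adaptive assignment rule and any inference rule.

We show that a small pilot study erases the informed requester's advantage. Fix the capacity of the workers and suppose that each of $n$ tasks may receive at most $D\le c\ln^2 n$ labels. If some informed algorithm makes at most $\epsilon n$ errors with probability $1-\exp(-n^{1-c})$, then our algorithm makes at most $\epsilon n+2n^{1-c}$ errors with high probability, using only $\sqrt n$ more labels. This holds for every $\epsilon$, every budget, and every matrix, even one that changes with $n$. The range of $D$ is optimal up to a constant factor. At $D=C\ln^2 n$, an informed algorithm can have error rate 3% while every uninformed algorithm has error rate 20%.

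## 2. Related Work

Our starting point is the work of Ho et al. (2013), from which we take the interaction protocol and the use of gold standard tasks. They assume that tasks fall into $T$ known types. Their primal-dual algorithm competes with an offline algorithm that sees all skill levels and must satisfy a sufficient condition for weighted majority voting to succeed.

Our setting differs in several ways. We assume no types, count every label, and place no restriction on how the benchmark aggregates answers. On the other hand, our benchmark does not see identities, a restriction that Section 3 shows is unavoidable. We also draw tasks and workers independently instead of permuting a fixed list, and we give all workers the same bounded capacity.

Other optimality results are tied to particular skill models. For homogeneous tasks (Dawid & Skene, 1979), Karger et al. (2014) found the minimax budget up to constants, Gao et al. (2016) found the exact error exponent of aggregation, and Ok et al. (2016) identified regimes in which belief propagation is optimal. Khetan & Oh (2016) gave an order-optimal adaptive scheme for a rank-one model. Shah et al. (2021) studied monotone matrices, while Shah & Yu (2018) and Kim et al. (2021) studied hidden types. Massoulié & Xu (2016) obtained a ratio tending to one at vanishing error, with known expert types and known response distributions. We know of no earlier guarantee against adaptive algorithms that is uniform over arbitrary matrices.

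Competing with an algorithm that knows the population but not the identities is the empirical Bayes idea of Robbins (1956). Related benchmarks appear in distribution learning (Valiant & Valiant, 2016) and scheduling (Rozhoň, 2026). Simchowitz et al. (2021) bound the loss from planning with a prior that is close to the truth in total variation. Our estimated prior may be at total variation distance nearly one. A sample of size $N$ does approximate any bounded matrix in cut distance (Borgs et al., 2008), but only at rate $1/\sqrt{\ln N}$ (Klopp & Verzelen, 2019), whereas our rates are polynomial.

Our proofs borrow several ideas. That a sample of size exponential in the revealed information can replace a distribution goes back to Wyner (1975). We bound this information through the link between maximized likelihoods and regret (Shtarkov, 1987), using online gradient descent (Zinkevich, 2003). We also use a partition argument of Lovász (1966), concentration via nearly independent subsets in the spirit of Janson (2004), and a derivative formula like that of Russo (1981).

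## 3. The Model

Fix an integer $M\ge2$ and a number $\kappa\in(0,1/4]$. A *crowd* $\mathcal C$ consists of a distribution $\pi$ on a finite set $X$ of task profiles, a distribution $\nu$ on a finite set $W$ of worker profiles, true labels $\ell(x)\in\{-1,1\}$, and skill levels $p(x,w)\in[\kappa,1-\kappa]$.

The requester has $n$ tasks, whose profiles $x_1,\dots,x_n$ are independent draws from $\pi$. Workers arrive one at a time, with profiles drawn independently from $\nu$. All profiles are hidden. The algorithm may give the current worker up to $M$ distinct tasks, choosing each after seeing all earlier answers. Once it moves on, she is gone. Given the profiles, answers are independent and are correct with probability $p(x,w)$. Finally the algorithm outputs $n$ labels, and $\mathrm{Err}$ denotes the number that are wrong.

**Task structure:** We assume none. The sets $X$ and $W$ may have any size, and the crowd may depend on $n$.

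**Gold standard tasks:** The requester may own $s\ge0$ fixed *screening tasks* with known labels. Their skill levels, also in $[\kappa,1-\kappa]$, are part of the crowd. Any algorithm may reuse these tasks to test workers. In addition, our algorithm draws some fresh tasks from $\pi$ and obtains their true labels. We call these the *gold tasks*.

**Resources:** An algorithm is *admissible* if it always uses at most $m$ workers and $b$ labels, and requests at most $D$ labels for each of the $n$ tasks. We assume $b\le nD$. The pilot study is charged in addition to these limits.

**Benchmark:** For $\lambda\in(0,1]$, let $\mathrm{OPT}_\lambda(\mathcal C)$ be the least integer $k$ for which some admissible algorithm satisfies
$$\Pr\nolimits_{\mathcal C}(\mathrm{Err}>k)\le e^{-\lambda n}.$$
This algorithm may depend on $\mathcal C$, so we call it *informed*. By fixing its best random seed, we may take it to be deterministic.

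We will use $\lambda$ as small as $n^{-c}$, for which the confidence requirement is mild. Suppose an informed algorithm for $n_0$ tasks has expected error rate $\epsilon$, and that running $\lfloor n/n_0\rfloor$ independent copies is admissible. Hoeffding's inequality gives
$$\mathrm{OPT}_\lambda\le\big(\epsilon+\sqrt{\lambda n_0}\big)n+n_0.\tag{1}$$

The benchmark cannot also be shown the skill levels of the actual task-worker pairs. To see this, let $\pi$ choose the label uniformly and each $p(x,w)$ independently and uniformly from $\{1/4,3/4\}$. The answers are then independent of the labels, so any algorithm errs half the time. Yet an algorithm that saw the skill levels would have error rate $e^{-\Omega(D)}$.

Throughout, we write
$$H=\kappa^{-M},\qquad Q=e^{H\sqrt D}.$$
Note that $H\ge\max(16,M)$ and $Q\ge H^2D/2\ge 8HD$.

## 4. Comparing Two Known Crowds

We first set learning aside and ask when an algorithm designed for one crowd also works for another. All algorithms in this section are deterministic and admissible. Proofs are in the appendix.

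### 4.1. What the Answers Reveal About a Task

The *row* of a profile $x$ is the function $g_x\in G=[\kappa,1-\kappa]^W$ giving each worker's probability of answering $+1$. Write $g(1|w)=g(w)$ and $g(-1|w)=1-g(w)$. The $j$th *interview* consists of the tasks given to worker $j$ and her answers $y_{i,j}$. If task $i$ has row $g_i$, the likelihood of this interview is
$$K_j=E_{w\sim\nu}\prod_{i\in j}g_i(y_{i,j}|w)\in[1/H,1].$$
Given the profiles, any complete transcript $\tau$ that the algorithm can produce has probability $\prod_jK_j$. Changing one row changes $K_j$ by a factor of at most $1/\kappa$.

Let $L_i(g)$ be the product of $K_j$ over the interviews containing task $i$, with the row of $i$ replaced by $g$. This function belongs to the class $\mathcal L$ of products of at most $D$ factors of the form
$$a+E_{w\sim\nu}[\psi(w)g(w)],\qquad a\in[0,1],\quad|\psi|\le1,\tag{2}$$
where each factor takes values in $[1/H,1]$ on $G$. Write $\|L\|=\max_{g\in G}L(g)$.

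Given a set $J\subseteq\{1,\dots,n\}$, call an interview *shared* if it contains at least two tasks of $J$. Call $J$ *scattered* if each of its members is in at most $\sqrt D$ shared interviews. For $i\in J$, let $L_i^J$ be $L_i$ with the shared interviews omitted. It depends only on $\tau$ and the profiles outside $J$.

**Lemma 1.** *Fix a crowd with task distribution $\mu$, an algorithm, and a set $J$. For each $i\in J$, let $B_i\subseteq X$ be determined by $\tau$ and the profiles outside $J$, and suppose that always $\sum_{x\in B_i}\mu(x)L_i^J(g_x)\le\alpha\|L_i^J\|$. Then*
$$\Pr(J\text{ is scattered and }x_i\in B_i\text{ for all }i\in J)\le(\alpha Q^2)^{|J|}.$$

Intuitively, $D$ anonymous workers reveal only $O(\sqrt D)$ bits about a task, because an online learner that does not know the row can predict their answers almost as well as the best row does. The next lemma supplies large scattered sets.

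**Lemma 2.** *In any transcript, every set $S$ of tasks has a scattered subset of size at least $|S|/(M\sqrt D)$. It also has a subset of size at least $|S|/(MD)$ with no shared interviews.*

### 4.2. Replacing the Tasks

For $\sigma\in\{-1,1\}$, let $\pi(L;\sigma)=\sum_{x:\ell(x)=\sigma}\pi(x)L(g_x)$. Call $\pi$ and $\pi'$ *$\rho$-close* if
$$|\pi(L;\sigma)-\pi'(L;\sigma)|\le\rho\|L\|\quad\text{for all }L\in\mathcal L\text{ and both }\sigma.$$

**Theorem 1.** *Let $\lambda\in(0,1]$, $\theta=\lambda/Q$, and $n\ge\theta^{-2}$. Suppose two crowds differ only in their task distributions $\pi$ and $\pi'$, which are $\theta^{14}$-close. For any algorithm and any $k$,*
$$\Pr\nolimits_\pi(\mathrm{Err}>k)\le e^{-\lambda n}\quad\text{implies}\quad\Pr\nolimits_{\pi'}(\mathrm{Err}>k+\lambda n)\le e^{-\theta^3n}.$$

The required closeness does not depend on $n$. An algorithm with many tasks may therefore easily tell the crowds apart, and one unusual task may redirect all of its later assignments. The proof moves gradually from $\pi$ to $\pi'$. It shows that the failure probability can grow quickly only through tasks whose answers are badly explained, and that such tasks are rare even conditioned on failure.

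### 4.3. Replacing the Workers

Now consider two crowds with the same task profiles, labels, and screening tasks, but different workers. Call them *$\theta$-similar* if, for every set of at most $M$ distinct profiles and screening tasks, the two probabilities of each answer pattern are within a factor $e^\theta$.

**Theorem 2.** *Let $\lambda\in(0,1]$, $\theta=\lambda/Q$, and $n\ge\theta^{-2}$. Suppose $\mathcal C$ and $\mathcal C'$ are $\theta$-similar and both have the uniform distribution on $N\ge\theta^{-5}$ task profiles. For any algorithm and any $k$,*
$$\Pr\nolimits_{\mathcal C}(\mathrm{Err}>k)\le e^{-\lambda n}\quad\text{implies}\quad\Pr\nolimits_{\mathcal C'}(\mathrm{Err}>k)\le e^{-\theta^3n}.$$

Similarity says nothing about interviews that contain two tasks with the same profile. We cannot measure these, since a worker answers each gold task only once. The proof shows that no algorithm can arrange many of them.

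## 5. Moving to an Unknown Crowd

We now build a model of the crowd to which both theorems apply. Let $\zeta\in(0,1/Q]$ be an accuracy parameter, let $N=\lceil\zeta^{-32}\rceil$, and assume $s\le N$.

### 5.1. Estimating the Task Distribution

Draw $N$ gold tasks and regard them as $N$ distinct profiles. Let $\pi_N$ be uniform on them, and let $\mathcal C_N$ be $\mathcal C$ with $\pi$ replaced by $\pi_N$.

**Lemma 3.** *With probability at least $1-e^{-1/\zeta}$, the distributions $\pi$ and $\pi_N$ are $\zeta^{14}$-close.*

Together with Theorem 1, this says that every crowd behaves like one with a bounded number of hidden task types.

### 5.2. Estimating the Worker Distribution

For each set of $M$ gold or screening tasks, hire $\lceil\zeta^{-6}\rceil$ workers, give each of them the whole set, and record the frequency of every answer pattern. Fix a grid in $[\kappa,1-\kappa]$ with mesh at most $\zeta^2/M$. By linear programming, find a distribution over workers with skills on this grid whose pattern probabilities are all within $2\zeta^2$ of the recorded frequencies. If none exists, use any fixed distribution. These workers and $\pi_N$ form the *fitted crowd* $\hat{\mathcal C}$.

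**Lemma 4.** *For any gold tasks, with probability at least $1-e^{-1/\zeta}$, the crowds $\mathcal C_N$ and $\hat{\mathcal C}$ are $\zeta$-similar.*

### 5.3. Combining the Pieces

---

**Algorithm 1** Main Algorithm

Input: $n,m,b,D,M,\kappa$, and $\lambda$.

1. Set $\lambda_0=\lambda$, $\lambda_{h+1}=(\lambda_h/Q)^3$, and $\zeta=\lambda_3/Q$.
2. Run the pilot study of Sections 5.1 and 5.2 to obtain $\hat{\mathcal C}$.
3. By exhaustive search, find an admissible algorithm attaining $\mathrm{OPT}_{\lambda_2}(\hat{\mathcal C})$.
4. Run that algorithm on the $n$ tasks with fresh workers.

---

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $\lambda\in(0,1]$, $Z=(Q/\lambda)^{CM}$, $s\le1/\lambda$, and $n\ge Z$. The Main Algorithm uses at most $Z$ gold tasks, $m+Z$ workers, and $b+Z$ labels. For every crowd $\mathcal C$, with probability at least $1-e^{-1/\lambda}$,*
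$$\mathrm{Err}\le\mathrm{OPT}_\lambda(\mathcal C)+2\lambda n.$$

For fixed $M$ and $\kappa$, the pilot has size $\mathrm{poly}(1/\lambda)\exp(O(\sqrt D))$, regardless of $n$ and the crowd. Letting $\lambda$ shrink with $n$ gives the result described in the introduction.

**Corollary 1.** *There is a $c=c(M,\kappa)\in(0,1)$ such that if $D\le c\ln^2n$, $s\le n^c$, and $\lambda=n^{-c}$, then $Z\le\sqrt n$. For every crowd, the Main Algorithm then makes at most $\mathrm{OPT}_\lambda+2n^{1-c}$ errors with probability at least $1-\exp(-n^c)$.*

We can also compare with informed algorithms that promise only a small expected error.

**Corollary 2.** *In the setting of Corollary 1, suppose an informed algorithm for $n_0\le n^{c/2}$ tasks has expected error rate $\epsilon$, and that running $\lfloor n/n_0\rfloor$ copies is admissible. Then the Main Algorithm has expected error rate at most $\epsilon+5n^{-c/4}$.*

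In particular, fix a crowd and the ratios $b/n$ and $m/n$, and let $D=\lfloor c\ln^2n\rfloor$. Every algorithm for a fixed $n_0$ with those ratios is eventually covered. The Main Algorithm thus asymptotically attains the best expected error of any informed algorithm, with no confidence requirement or per-task limit on that algorithm.

The search in Step 3 is expensive. For fixed parameters, it can be replaced by a finite table.

**Corollary 3.** *Fix $M,\kappa,D,\lambda$, a number $s\le1/\lambda$, and the ratios $b/n$ and $m/n$. There is an algorithm with a pilot of constant size and running time $O(n)$ that, for all $n$ above a constant and every crowd, makes at most $\mathrm{OPT}_\lambda+6\lambda n$ errors with probability at least $1-e^{-1/\lambda}$.*

The proof gives no bound on the size of the table.

## 6. A Matching Lower Bound

The factor $\exp(O(\sqrt D))$ in Theorem 3 cannot be improved beyond the constant in the exponent. The following holds for every $M\ge2$ and $\kappa\le1/4$.

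**Theorem 4.** *There are absolute constants $c'>0$ and $D_0$ such that the following holds. Let $D\ge D_0$, $\lambda\le c'/\sqrt D$, $n\ge\sqrt D/c'$, $b=m=nD$, and $s=0$. There is a distribution over crowds such that:*

*1) Every crowd in its support has $\mathrm{OPT}_\lambda\le0.03n$.*

*2) Every algorithm that is not told the crowd and uses at most $e^{c'\sqrt D}$ gold tasks makes at least $n/5$ errors in expectation, however many labels it buys.*

In the construction, half of the tasks carry a signature of $\Theta(\sqrt D)$ bits, which can be read by pairing them with the other half. The label is a random function of the signature.

Taking $D\ge(\ln n/c')^2$ and $n$ large shows that Corollary 1 fails at this scale even with $n$ gold tasks. The threshold is therefore $D=\Theta(\ln^2n)$.

## 7. Conclusion

We close with two extensions and two open problems. Theorems 1 and 2 apply to each algorithm separately. If Step 3 searches only a subclass of admissible algorithms, the Main Algorithm competes with the best member of that subclass. This covers task-dependent prices and limits on the number of rounds.

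True labels are needed only for the pilot. If every task profile has average skill at least $1/2+\Delta$, a majority of $\lceil\ln(N/\lambda)/(2\Delta^2)\rceil$ workers per gold task supplies all of them with probability at least $1-\lambda$.

We have not shown that the confidence requirement can be dropped uniformly over crowds when the informed algorithm handles all $n$ tasks together. Our bounds also grow very quickly with $M$, and our planning step is not practical. Determining the right dependence on $M$, and finding crowds for which planning is efficient, remain open.

## A. Appendix

### A.1. Proof of Lemma 1

Condition on the profiles outside $J$. Let $V(\tau)$ be the product of $K_j$ over the interviews containing no task of $J$. Bound each shared factor by 1 and sum over the profiles in $J$. The probability in question is then at most
$$\alpha^{|J|}\sum_{\tau:\,J\text{ scattered}}V(\tau)\prod_{i\in J}\|L_i^J\|.\tag{3}$$

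We use the following form of the guarantee of Zinkevich (2003). Consider at most $D$ convex losses, with gradients of norm at most $H$, on a closed convex set of diameter at most 1 in a Euclidean space. Projected online gradient descent with step size $1/(H\sqrt D)$ has total loss at most $H\sqrt D$ above that of the best fixed point.

Discard worker profiles of probability zero and view $G$ as a subset of $L^2(\nu)$. Its diameter is at most 1. The negative logarithm of a factor (2) is convex in $g$, with gradient norm at most $H$.

Run the assignment algorithm in an auxiliary experiment in which each $i\in J$ has a changing row, maintained by its own copy of gradient descent. Each worker answers according to the rows current when she arrives. After an unshared interview $j$ containing $i$, the row of $i$ is updated using the loss $-\ln K_j$, viewed as a function of that row. All rows are determined by the preceding transcript.

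Suppose $J$ is scattered in $\tau$. In the auxiliary experiment, the unshared interviews of $i$ contribute a factor of at least $\|L_i^J\|/Q$ to the probability of $\tau$. There are at most $|J|\sqrt D$ shared interviews, which together contribute at least $H^{-|J|\sqrt D}\ge Q^{-|J|}$. So $\tau$ has probability at least
$$Q^{-2|J|}\,V(\tau)\prod_{i\in J}\|L_i^J\|.$$
These probabilities sum to at most 1, so (3) is at most $(\alpha Q^2)^{|J|}$. □

### A.2. Proof of Lemma 2

Give each pair of tasks in $S$ a weight equal to the number of interviews containing both. The total weight at any task is at most $(M-1)D$. Partition $S$ into $r$ classes, possibly empty, so as to minimize the weight within classes. Each task has weight at most $(M-1)D/r$ to its own class, since otherwise moving it would improve the partition.

For $r=\lceil(M-1)\sqrt D\rceil\le M\sqrt D$, this weight is at most $\sqrt D$. For $r=MD$, it is less than 1 and hence zero. In each case, take the largest class. □

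### A.3. Proof of Theorem 1

Let $\pi_t=(1-t)\pi+t\pi'$, and write $P_t$ and $E_t$ for probability and expectation when tasks are drawn from $\pi_t$. Let $F=\{\mathrm{Err}>k+\lambda n\}$. We may assume $P_1(F)>0$. Then $u(t)=-\ln P_t(F)$ is finite and smooth on $(0,1]$, since $P_t(F)$ is a polynomial and $P_t(F)\ge t^nP_1(F)$.

**Step 1: Starting the interpolation.** To sample from $P_\theta$, draw $\tilde{\mathbf x}\sim\pi^n$ and independently replace each coordinate, with probability $\theta$, by a draw from $\pi'$. Call the result $\mathbf x$ and the number of replacements $R$. Since $E[e^R]\le e^{(e-1)\theta n}$, we have $\Pr(R>3\theta n)\le e^{-\theta n}$.

Suppose $R\le3\theta n$. For every transcript,
$$\Pr(\tau|\mathbf x)\le\kappa^{-DR}\Pr(\tau|\tilde{\mathbf x})\le e^{\lambda n/2}\Pr(\tau|\tilde{\mathbf x}),$$
because $3HD\theta\le\lambda/2$. The error counts of $\tau$ under $\mathbf x$ and $\tilde{\mathbf x}$ differ by at most $R\le\lambda n$. Hence
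$$P_\theta(F)\le e^{-\theta n}+e^{\lambda n/2}e^{-\lambda n}\le2e^{-\theta n},$$
and so $u(\theta)\ge\theta n-1$.

**Step 2: Few tasks are surprising.** Fix $t\in(0,1)$. Call task $i$ *surprising* if
$$\pi_t(L_i;\ell(x_i))\le\theta^7\|L_i\|,$$
and let $S$ be the set of surprising tasks.

Suppose $J$ is scattered and $i\in J$ is surprising. The ratio $L_i/L_i^J$ has at most $\sqrt D$ factors, so its maximum and minimum on $G$ differ by a factor of at most $\kappa^{-\sqrt D}\le Q$. Therefore the inequality
$$\pi_t(L_i^J;\sigma)\le\theta^7Q\|L_i^J\|$$
holds for $\sigma=\ell(x_i)$. Let $B_i$ consist of the profiles whose label $\sigma$ satisfies this inequality. It is determined by $\tau$ and the profiles outside $J$, and it meets the condition of Lemma 1 with $\alpha=2\theta^7Q$. Thus, for each fixed $J$,
$$P_t(J\subseteq S\text{ and }J\text{ is scattered})\le(2\theta^7Q^3)^{|J|}.$$

Subsets of a scattered set are scattered. Lemma 2 therefore gives
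$$\sum_{J\subseteq S\text{ scattered}}(Q-1)^{|J|}\ge Q^{|S|/(M\sqrt D)}\ge e^{|S|}.$$
Taking expectations and using $\theta Q\le1$,
$$E_t\,e^{|S|}\le(1+2\theta^7Q^4)^n\le e^{2\theta^3n}.$$
By Jensen's inequality,
$$E_t\big[|S|\ \big|\ F\big]\le\ln E_t\big[e^{|S|}\ \big|\ F\big]\le u(t)+2\theta^3n.\tag{4}$$

**Step 3: A differential inequality.** We have
$$P_t(F)=\sum_{\tau,\mathbf x}\mathbf 1_F\prod_i\pi_t(x_i)\prod_jK_j.$$
Given $\tau$, the event $F$ depends on $x_i$ only through its label. Fix $\tau$, the other profiles, and a label $\sigma$. Summing the factors that involve $x_i$ over the profiles with label $\sigma$ gives $\pi_t(L_i;\sigma)$. Differentiating $\pi_t(x_i)$ replaces this by $\pi'(L_i;\sigma)-\pi(L_i;\sigma)$, which is zero whenever $\pi_t(L_i;\sigma)$ is. It follows that
$$-u'(t)=E_t\Big[\sum_i\Delta_i\ \Big|\ F\Big],\qquad\Delta_i=\frac{\pi'(L_i;\ell(x_i))-\pi(L_i;\ell(x_i))}{\pi_t(L_i;\ell(x_i))}.$$

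Since $\pi_t\ge t\pi'$, we always have $\Delta_i\le1/t$. If $i$ is not surprising, closeness gives $\Delta_i\le\theta^7$. By (4),
$$-u'(t)\le\theta^7n+\frac{u(t)+2\theta^3n}{t}\le\frac{u(t)+3\theta^3n}{t}.$$
So $t\,(u(t)+3\theta^3n)$ is nondecreasing. Comparing $t=\theta$ with $t=1$ and using Step 1,
$$u(1)\ge\theta^2n-\theta-3\theta^3n\ge(\theta^2-4\theta^3)n\ge\theta^3n,$$
where we used $n\ge\theta^{-2}$ and $\theta\le1/5$. □

### A.4. Proof of Theorem 2

Write $P$ and $P'$ for the two probabilities. Let $S$ be the set of tasks that appear in an interview together with another of the $n$ tasks having the same profile.

There are at most $nD$ nonempty interviews, and similarity applies to all but at most $D|S|$ of them. When $|S|\le\theta n$, this gives
$$P'(\tau,\mathbf x)\le e^{\theta nD}H^{D|S|}P(\tau,\mathbf x)\le e^{\lambda n/8}P(\tau,\mathbf x),\tag{5}$$
since $1+\ln H\le H$ and $HD\theta\le\lambda/8$.

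To bound $|S|$, fix $J$. For $i\in J$, let $B_i$ be the set of profiles of the tasks outside $J$ that appear in an interview with $i$. Lemma 1 applies with $\alpha=MD/N$, so
$$P'(J\subseteq S\text{ and }J\text{ has no shared interviews})\le(MDQ^2/N)^{|J|}.$$
Multiply by $(e-1)^{|J|}$, sum over $J$, and apply the second part of Lemma 2. We obtain
$$E'\,e^{|S|/(MD)}\le\exp(2MDQ^2n/N)\le\exp(Q^3\theta^5n)\le e^{\theta^2n}.$$
Since $1/(MD)\ge8/Q\ge8\theta$, Markov's inequality gives $P'(|S|>\theta n)\le e^{-7\theta^2n}$. Combining this with (5),
$$P'(\mathrm{Err}>k)\le e^{-7\lambda n/8}+e^{-7\theta^2n}\le2e^{-7\theta^2n}\le e^{-\theta^3n},$$
where the last step uses $\theta^2n\ge1$. □

### A.5. Proof of Lemma 3

Let $z_1,\dots,z_N$ be the gold profiles and $\xi_1,\dots,\xi_N$ independent uniform signs. For a class $\mathcal F$, let
$$\mathcal R(\mathcal F)=E\sup_{f\in\mathcal F}\frac1N\sum_i\xi_if(z_i).$$
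We use two standard facts.

- Applying a $\Lambda$-Lipschitz map to each coordinate, possibly a different map for each, multiplies $\mathcal R$ by at most $\Lambda$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9).
- If $\mathcal F$ takes values in $[0,1]$, then with probability at least $1-\delta$, no $f\in\mathcal F$ has a mean exceeding its sample mean by more than $2\mathcal R(\mathcal F)+\sqrt{\ln(1/\delta)/(2N)}$ (Mohri et al., 2018, Theorem 3.3).

By Cauchy–Schwarz, the class of factors (2) has complexity at most
$$E\Big|\frac1N\sum_i\xi_i\Big|+E\Big\|\frac1N\sum_i\xi_ig_{z_i}\Big\|_{L^2(\nu)}\le\frac2{\sqrt N}.$$
The logarithm is $H$-Lipschitz on $[1/H,1]$. Padding with the factor 1, each $\ln L$ is a sum of $D$ such logarithms, so these functions have complexity at most $2HD/\sqrt N$. Subtracting the constant $\ln\|L\|\in[-D\ln H,0]$ adds at most $HD/\sqrt N$.

The maps $y\mapsto\mathbf 1\{\ell(z_i)=\sigma\}e^y$ are 1-Lipschitz for $y\le0$. Hence the functions
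$$x\mapsto\mathbf 1\{\ell(x)=\sigma\}\,L(g_x)/\|L\|$$
have complexity at most $3HD/\sqrt N$.

Apply the second fact to these functions $f$ and to $1-f$, for both values of $\sigma$, with $\delta=e^{-1/\zeta}/4$. With probability at least $1-e^{-1/\zeta}$, the distributions are $\rho$-close for
$$\rho=\frac{6HD+\sqrt{(\ln4+1/\zeta)/2}}{\sqrt N}\le2\zeta^{15}\le\zeta^{14}.\qquad\square$$

### A.6. Proof of Lemma 4

There are at most $(4N)^M$ pairs of a set and an answer pattern. By Hoeffding's inequality, every frequency is within $\zeta^2$ of its probability, except with probability at most $2(4N)^Me^{-2/\zeta^2}$. Since $M\le\ln(1/\zeta)$ and $\zeta\le e^{-16}$,
$$\ln\big(2(4N)^M\big)\le33\ln^2(1/\zeta)\le\zeta^{-2}.$$
The exceptional probability is therefore at most $e^{-1/\zeta}$.

Rounding the true skills to the grid changes each pattern probability by at most $\zeta^2$. Outside the exceptional event, the linear program is thus feasible, and any solution is within $3\zeta^2$ of the truth on every pattern. True and fitted pattern probabilities are at least $1/H$, so their ratio in either direction is at most $1+3H\zeta^2\le e^\zeta$. Summing over patterns gives the same bound for sets of fewer than $M$ tasks. □

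### A.7. Proof of Theorem 3

Let $\theta_h=\lambda_h/Q$, so that $\zeta=\theta_3$. Since $\theta_{h+1}=\theta_h^3/Q\ge\theta_h^4$, we have $\zeta\ge(\lambda/Q)^{64}$. The numbers of gold tasks, pilot workers, and pilot labels are each at most
$$M(2N)^M\lceil\zeta^{-6}\rceil\le\zeta^{-37M}.$$
This is at most $Z$ for $C=2400$. In particular, $n\ge\zeta^{-4}$.

Condition on a pilot for which the conclusions of Lemmas 3 and 4 hold. Since $\zeta\le\theta_h$ for $h\le3$, Theorems 1 and 2 apply, in either direction, with any of $\lambda_0,\dots,\lambda_3$.

Let $k=\mathrm{OPT}_\lambda(\mathcal C)$ and take an informed algorithm attaining it. Theorem 1 with $\lambda_0$, followed by Theorem 2 with $\lambda_1$, gives
$$\Pr\nolimits_{\hat{\mathcal C}}(\mathrm{Err}>k+\lambda n)\le e^{-\lambda_2n}.\tag{6}$$
Hence $\hat k=\mathrm{OPT}_{\lambda_2}(\hat{\mathcal C})$ is at most $k+\lambda n$.

Now take the algorithm chosen in Step 3. Theorem 2 with $\lambda_2$, followed by Theorem 1 with $\lambda_3$, gives
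$$\Pr\nolimits_{\mathcal C}(\mathrm{Err}>\hat k+\lambda_3n)\le e^{-\zeta^3n}\le e^{-1/\zeta}.$$
The tasks and workers in Step 4 are independent of the pilot, so this bound applies to the actual run. We have $\hat k+\lambda_3n\le k+2\lambda n$, and the total failure probability is at most $3e^{-1/\zeta}\le e^{-1/\lambda}$. □

### A.8. Proofs of the Corollaries

For Corollary 1, note that $Q/\lambda\le n^{H\sqrt c+c}$, and choose $c$ with $CM(H\sqrt c+c)\le1/2$.

For Corollary 2, Equation (1) and Theorem 3 bound the expected error rate by
$$\epsilon+\sqrt{\lambda n_0}+n_0/n+2\lambda+e^{-1/\lambda}\le\epsilon+5n^{-c/4}.$$

For Corollary 3, run the pilot with $\zeta=\lambda_4/Q$. It has finitely many outcomes, and hence finitely many fitted crowds. For each of them, let $\omega\ge0$ be the infimum of
$$\frac1{\lambda_2n_0}\ln E_{\hat{\mathcal C}}\,e^{\lambda_2\mathrm{Err}}$$
over all $n_0$ and all deterministic algorithms for $n_0$ tasks that are admissible with the given ratios and $D$. Store one algorithm whose value is at most $\omega+\lambda$. After the pilot, run the stored algorithm on disjoint blocks of $n_0$ tasks and guess the remainder. This takes time $O(n)$.

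By independence of the blocks, Markov's inequality, and $\lambda\lambda_2\ge\lambda_3$,
$$\Pr\nolimits_{\hat{\mathcal C}}\big(\mathrm{Err}>(\omega+2\lambda)n+n_0\big)\le e^{-\lambda_3n}.$$
For a good pilot, the algorithm in (6) has $E_{\hat{\mathcal C}}\,e^{\lambda_2\mathrm{Err}}\le2e^{\lambda_2(k+\lambda n)}$, since $\mathrm{Err}\le n$. Thus $\omega n\le k+2\lambda n$ for large $n$.

Now apply Theorem 2 with $\lambda_3$ and Theorem 1 with $\lambda_4$. For large $n$, except with total probability $3e^{-1/\zeta}$, the true number of errors is at most $k+4\lambda n+n_0+\lambda_4n\le k+6\lambda n$. The table is finite, so the required size of $n$ does not depend on the crowd. □

### A.9. Proof of Theorem 4

Choose an integer $A$ such that $\eta=2e^{-A/512}$ is at most $1/8100$. Let $d$ be the largest odd integer with $5Ad^2\le D$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{-1,1\}^d$. Greedy selection therefore gives a code $\Gamma\subseteq\{-1,1\}^d$ with $|\Gamma|\ge e^{d/8}$ and pairwise distances greater than $d/4$.

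**The crowds.** A worker is a uniform $w\in\{-1,1\}^d$. There are two sorts of task, each with probability $1/2$.

- A *code task* has a uniform signature $v\in\Gamma$. The mean answer of worker $w$ is $\frac12\mathrm{sign}\langle v,w\rangle$, and the true label is $f(v)$.
- A *reference task* has a uniform index $h\in\{1,\dots,d\}$. The mean answer is $w_h/4+(d+h)/(8d)$, and the true label is 1.

All mean answers lie in $[-1/2,1/2]$, so all skills lie in $[1/4,3/4]$. We draw the crowd by choosing $f:\Gamma\to\{-1,1\}$ uniformly.

**Uninformed algorithms.** The rows do not depend on $f$, and $N$ gold tasks reveal at most $N$ of its values. Even an algorithm that sees every signature has expected error rate at least $\frac14(1-N/|\Gamma|)$. This is at least $1/5$ when $N\le e^{d/8}/5$. Since $d=\Theta(\sqrt D)$, the second claim follows for suitable $c'$ and $D_0$.

**The informed algorithm.** Averaged over workers, the answer has mean 0 on a code task and mean $(d+h)/(8d)$ on a reference task with index $h$. If one worker answers both a code task $v$ and a reference task $h$, the product of her answers has mean
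$$\frac18E\big[w_h\,\mathrm{sign}\langle v,w\rangle\big]=\frac{v_h}{8d}\,E|\langle v,w\rangle|.$$
The second moment of $\langle v,w\rangle$ is $d$ and its fourth moment is at most $3d^2$. Hölder's inequality gives $E|\langle v,w\rangle|\ge\sqrt{d/3}$. The mean product therefore has sign $v_h$ and magnitude at least $1/(14\sqrt d)$.

Take a block of $n_0=4Ad$ tasks, divided in advance into $A$ groups of $4d$. The algorithm proceeds as follows.

1. Give each task, alone, to $Ad^2$ workers. Classify it as a code task or as a reference task with a particular index, according to the nearest of the means above.
2. For each $h$, allot to each group a distinct task classified as reference $h$, while such tasks last.
3. For each task classified as a code task and each $h$, give it together with its group's reference $h$ to $Ad$ workers. Estimate $v_h$ by the sign of the sum of products. Guess if no reference was allotted.
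4. Decode each estimate to the nearest codeword and apply $f$. Output 1 for tasks classified as references.

Each task receives at most $Ad^2+4d\cdot Ad\le D$ labels, so running copies on disjoint blocks is admissible.

The means in the first step are at least $1/(8d)$ apart. By Hoeffding's inequality, each task is misclassified with probability at most $\eta$. The number of true references with index $h$ is binomial with mean $2A$, so it is below $A$ with probability at most $e^{-A/4}\le\eta$.

Call a pair of a group and an index *spoiled* if it receives no reference or a misclassified one. Each misclassified task accounts for at most two spoiled pairs, one left empty and one wrongly filled. The expected number of spoiled pairs is thus at most $\eta Ad+2\eta n_0=9\eta Ad$. Each affects at most $4d$ tasks.

For a correctly classified code task and an unspoiled pair, the estimate of $v_h$ is wrong with probability at most $e^{-A/392}\le\eta$. The expected total number of wrong coordinates among correctly classified code tasks is therefore at most $10\eta n_0d$. Decoding fails only when at least $d/8$ coordinates are wrong. Adding the misclassified tasks, the expected number of errors is at most $81\eta n_0\le0.01n_0$.

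Finally, $n_0\le2\sqrt{AD}$. If $c'\le10^{-4}/(2\sqrt A)$, then $\sqrt{\lambda n_0}\le0.01$ and $n_0\le0.01n$. Equation (1) gives $\mathrm{OPT}_\lambda\le0.03n$ for every $f$. □
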